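# GLOBAL CONVERGENCE ANALYSIS FOR AN ANCHORED MULTIPLICATIVE SCHWARZ PRECONDITIONED INEXACT NEWTON ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Keyes proved local convergence of the multiplicative Schwarz preconditioned inexact Newton (MSPIN) algorithm with exact subproblem solves. We replace its line search by a search in which the nonlinear preconditioner is frozen, or anchored, at the current iterate. If the system and each subproblem are given by $C^1$ diffeomorphisms, the resulting algorithm converges from every initial guess, even with inexact subproblem and linear solves. If the forcing terms tend to zero, it eventually takes only full MSPIN steps and converges superlinearly. Under uniform bounds on the Jacobian, its Lipschitz constant, its inverse, and the inverses of its diagonal blocks, and with suitable forcing terms, $O(1+R+\log\log(1/\varepsilon))$ outer linear solves reduce an error $R$ to $\varepsilon$, independently of the sizes of the fields. For problems with such bounds, any method that sees only the original preconditioned function and its exact and approximate Jacobians needs, in the worst case, a number of evaluations exponential in the dimension.

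**Key words.** nonlinear equations, nonlinear preconditioning, multiplicative Schwarz, global convergence, inexact subproblem solves

**AMS subject classifications.** 65H10, 65H20, 65N22, 65Y20

## 1. Introduction

Damped Newton methods can spend many iterations on short steps when a few equations are much more nonlinear than the others. Given $F:\mathbb R^n\to\mathbb R^n$, consider the problem of finding $x^*$ with

$$F(x^*)=0. \tag{1.1}$$

Nonlinear preconditioning replaces (1.1) by an equivalent system $\mathcal F(x)=0$ whose evaluation involves the solution of smaller nonlinear problems. Cai and Keyes [5] built $\mathcal F$ additively from subdomain problems, obtaining the ASPIN algorithm; see also the restricted variant in [8]. Liu and Keyes [15] built it from a Gauss–Seidel sweep over physical fields, obtaining MSPIN. In both cases the outer solver is the inexact Newton method with backtracking (INB) [9]. It solves the Newton equation to a relative tolerance $\eta_k$, the forcing term, and shortens the step until $f=\frac12\|\mathcal F\|^2$ decreases sufficiently.

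Following An's analysis of ASPIN [1], Liu and Keyes [16, Theorems 3.4 and 4.3] proved that MSPIN converges locally, and superlinearly or quadratically for suitable $\eta_k$. They assume exact subproblem solves, a Lipschitz gradient of $f$, and a line search parameter that is small in terms of $\mathcal F'(x^*)$. For the rates they also assume that $F$ is $C^2$ and that $f$ has a Lipschitz Hessian. They remark that a global analysis appears to be out of reach.

The global results known to us require additional structure. Gross and Krause [10] globalize ASPIN for minimization problems. Brenner [3, 4] proves monotone convergence of preconditioned Newton methods under concavity and M-matrix hypotheses, and related monotone convergence results are announced in [17]. Hu [13] globalizes field-split elimination by an energy trust region and points out the difficulty of doing without an energy. On the negative side, McCoid and Gander [18] show that Schwarz preconditioned Newton iterations can cycle.

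In this paper we use no energy, ordering, or convexity. We prove the following.

1. If $F$ and the subproblem maps are $C^1$ diffeomorphisms, then MSPIN with a new *anchored search* in place of its line search converges from every initial guess. All solves may be inexact, with computable tolerances (Theorem 3.5).
2. Local convergence with the original line search, and the superlinear rate, need no smoothness beyond $F\in C^1$. After a linear correction, a fixed relative subproblem tolerance is enough. It also allows the quadratic rate if $F'$ is Lipschitz at the root (Theorems 3.2 and 4.1).
3. Under uniform derivative and inverse bounds, the anchored algorithm has a global operation count independent of the sizes of the fields. With exact subproblem solves, the count is also unaffected by nonlinear rescalings of the field equations (Theorem 4.2).
4. Some change to the algorithm is necessary. No choice of step lengths makes the original iteration globally convergent, and methods using only its outer data can need exponentially many evaluations (Theorem 5.2).

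Convergence alone could also be obtained by reverting to INB on $F$ whenever an MSPIN step fails. That gives up the preconditioning far from the root, and Appendix A shows that it loses the independence of rescaling in item 3.

The anchored search applies Newton's method to a function of the form $M^{-1}(F(x))-M^{-1}(0)$. This form is familiar from defect correction [21], space mapping [2], and the coarse correction of two-level ASPIN [6]. Our observation is that, for a suitable triangular $M$, it reproduces the MSPIN residual at the anchor and has a Jacobian of the form used in MSPIN. Inexact inner solves and corrections for them have been studied for elimination methods in [14, 22], and our local argument uses the weighted norm technique of [7].

Section 2 introduces the anchored function and the algorithm. Convergence is proved in section 3 and rates in section 4. Section 5 contains the lower bound, and section 6 concludes.

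## 2. MSPIN

Split the unknowns and equations into $N$ fields, $x=(u_1,\dots,u_N)$ and $F=(\hat F_1,\dots,\hat F_N)$, with $u_i,\hat F_i(x)\in\mathbb R^{n_i}$. Other vectors in $\mathbb R^n$ are split in the same way. Norms are Euclidean norms and the induced operator norms. Let $J=F'$, and let $L$ be its block lower triangular part, including the diagonal.

For a point $a$, the *anchor*, define

$$M_a(w)=\big(\hat F_i(w_1,\dots,w_i,a_{i+1},\dots,a_N)\big)_{i=1}^N. \tag{2.1}$$

The $i$th block row of $M_a'(w)$ is that of $L(w_1,\dots,w_i,a_{i+1},\dots,a_N)$. In particular, $M_a(a)=F(a)$ and $M_a'(a)=L(a)$.

An equation $M_a(w)=y$ is solved one field at a time, and we call this a *sweep*. To achieve $\|M_a(w)-y\|\le\delta$, it suffices to stop each subproblem at residual norm $\delta/\sqrt N$. If $M_x(g)=0$, the preconditioned function and approximate Jacobian of [16] are

$$\mathcal F(x)=x-g,\qquad \hat{\mathcal J}(x)=L(\bar x)^{-1}J(\bar x),\qquad \bar x=(g_1,\dots,g_{N-1},u_N). \tag{2.2}$$

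The exact Jacobian is denoted by $\mathcal J=\mathcal F'$.

### 2.1. Some properties

Our first assumption is Assumption 2.1 of [16]. The second is its global counterpart.

**Assumption 2.1.** $F$ is $C^1$ near a root $x^*$, and $J(x^*)$ and its diagonal blocks are nonsingular.

**Assumption 2.2.** $F$ is a $C^1$ diffeomorphism of $\mathbb R^n$. For each $i$ and all values of the other fields, $u_i\mapsto\hat F_i(x)$ is a $C^1$ diffeomorphism of $\mathbb R^{n_i}$.

Assumption 2.2 implies Assumption 2.1 at the unique root. Hadamard's theorem [20, Theorem 5.3.10] states that a $C^1$ map of a Euclidean space into itself, whose Jacobian has a uniformly bounded inverse, is a diffeomorphism. Hence Assumption 2.2 holds if $J$ and its diagonal blocks have bounded inverses. This includes all strongly monotone $C^1$ maps, with any splitting.

Write $L_*=L(x^*)$ and $A=L_*^{-1}J(x^*)$.

**Lemma 2.3.** *Under Assumption 2.1 there is an open ball $V$ centered at $x^*$ such that*

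$$\|w-w'\|\le2\|L_*^{-1}\|\,\|M_a(w)-M_a(w')\|\qquad\text{for }a,w,w'\in V. \tag{2.3}$$

*For $(a,y)$ near $(x^*,0)$, the equation $M_a(w)=y$ has exactly one solution in $V$.*

*Proof.* Choose $V$ so that $\|M_a'(w)-L_*\|\le1/(2\|L_*^{-1}\|)$ for $a,w\in V$. Integration from $w'$ to $w$ gives (2.3), and hence uniqueness. Existence follows from the implicit function theorem. $\square$

When only Assumption 2.1 is made, sweeps are understood to return points of $V$. Under Assumption 2.2 this is automatic for anchors near $x^*$ and small values of $M_a(w)$, by part (i) of the next theorem.

A *field rescaling* is a map $\Psi(y)=(\Psi_1(y_1),\dots,\Psi_N(y_N))$ in which each $\Psi_i$ is a $C^1$ diffeomorphism of $\mathbb R^{n_i}$ with $\Psi_i(0)=0$.

**Theorem 2.4.** *Let Assumption 2.2 hold and let $a\in\mathbb R^n$.*

(i) *The map $M_a$ and the anchored function*

$$\mathcal F_a(x)=M_a^{-1}(F(x))-M_a^{-1}(0) \tag{2.4}$$

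*are $C^1$ diffeomorphisms of $\mathbb R^n$. Moreover, $\mathcal F_a(x^*)=0$ and*

$$\mathcal F_a'(x)=M_a'(w)^{-1}J(x),\qquad w=M_a^{-1}(F(x)). \tag{2.5}$$

(ii) *$\mathcal F_a(a)=\mathcal F(a)$ and $\mathcal F_a'(a)=L(a)^{-1}J(a)$.*

(iii) *Replacing $F$ by $\Psi\circ F$, for a field rescaling $\Psi$, leaves $\mathcal F_a$, $\mathcal F$, and $\hat{\mathcal J}$ unchanged.*

*Proof.* The equation $M_a(w)=y$ determines $w_1,\dots,w_N$ uniquely in turn, so $M_a$ is bijective. Its Jacobian is block triangular with nonsingular diagonal blocks. The inverse function theorem and the chain rule give (i). At $x=a$ we have $w=a$, which gives (ii).

Rescaling replaces $M_a$ by $\Psi\circ M_a$. This changes neither $M_a^{-1}\circ F$ nor $M_a^{-1}(0)$. Since $\mathcal F(x)=\mathcal F_x(x)$ and $\hat{\mathcal J}(x)=\mathcal F_{\bar x}'(\bar x)$, (iii) follows. $\square$

Thus the function $\mathcal F$ moves the anchor together with the argument, which can destroy invertibility (section 5). With the anchor held fixed, the only stationary point of $\|\mathcal F_a\|^2$ is $x^*$, and each further evaluation still costs one sweep.

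### 2.2. The anchored MSPIN algorithm

Algorithm 2.1 contains both the original update rule and the new one. We call the two methods *backtracking MSPIN* and *anchored MSPIN*. The latter measures progress by the monitor $\nu(x)=\|F(x)\|$, except in Theorem 4.2(b), where $\nu(x)=\|\mathcal F(x)\|$.

---

**Algorithm 2.1. MSPIN with inexact sweeps.**

Choose $x^{(0)}$, parameters $\alpha,\sigma,\eta_{\max}\in(0,1)$ and $0<\theta_{\min}<\theta_{\max}<1$, and a tolerance $\tau\in[0,1)$. For the anchored rule require $\tau<\sigma/2$. For $k=0,1,\dots$, put $x=x^{(k)}$ and stop if $F(x)=0$. Otherwise:

1. By a sweep, find $g$ with
$$\|M_x(g)\|\le\tau\|F(x)\|. \tag{2.6}$$
With $\bar x=(g_1,\dots,g_{N-1},u_N)$, set
$$b(x)=x-g+L(\bar x)^{-1}M_x(g),\qquad B=L(\bar x)^{-1}J(\bar x). \tag{2.7}$$

2. Choose $\eta_k\in[0,\eta_{\max}]$ and find $d$ with
$$\|b(x)-Bd\|\le\eta_k\|b(x)\|. \tag{2.8}$$

3. *Backtracking rule.* Starting from $\lambda=1$, multiply $\lambda$ by factors in $[\theta_{\min},\theta_{\max}]$ until
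$$\tfrac12\|b(x-\lambda d)\|^2\le\tfrac12\|b(x)\|^2-\alpha\lambda\,b(x)^TBd, \tag{2.9}$$
where $b(x-\lambda d)$ is computed as in step 1. Set $x^{(k+1)}=x-\lambda d$.

   *Anchored rule.* If $\nu(x-d)\le\sigma\nu(x)$, set $x^{(k+1)}=x-d$. Otherwise obtain $x^{(k+1)}$ from Algorithm 2.2 with $a=x$ and the vector $g$ of step 1.

---

**Algorithm 2.2. Anchored search.**

Set $z^0=w^0=a$ and $\beta=\alpha(1-\eta_{\max})$, and write $r^j=w^j-g$. For $j=0,1,\dots$:

1. If $\nu(z^j)\le\sigma\nu(a)$, return $z^j$.

2. Set $\lambda=1$ and find $p^j$ with
$$\|r^j-M_a'(w^j)^{-1}J(z^j)p^j\|\le\eta_{\max}\|r^j\|. \tag{2.10}$$

3. Set $z=z^j-\lambda p^j$. By a sweep, find $w$ with
$$\|M_a(w)-M_a(w^j)-F(z)+F(z^j)\|\le\tau\beta\lambda^2\frac{\|r^j\|}{\|r^0\|}\|F(a)\|. \tag{2.11}$$

4. If
$$\|w-g\|\le(1-\beta\lambda)\|r^j\|, \tag{2.12}$$
set $z^{j+1}=z$, $w^{j+1}=w$, and $\lambda_j=\lambda$. Otherwise multiply $\lambda$ by a factor in $[\theta_{\min},\theta_{\max}]$ and go back to step 3.

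---

Here $r^0\ne0$, since $g=a$ would contradict (2.6). Our results hold for all choices permitted by the algorithms. If a root is reached exactly, the sequence is regarded as constant from then on.

For $\tau=0$ we have $b=\mathcal F$ and $B=\hat{\mathcal J}$, so backtracking MSPIN is exactly Algorithm 2.1 of [16]. In that case $r^j=\mathcal F_a(z^j)$, and the anchored search is INB applied to $\mathcal F_a$. Like an MSPIN iteration, each search iteration needs one linear solve with a block Gauss–Seidel preconditioner and one sweep per trial step.

## 3. Local and global convergence

We first examine the correction term in (2.7). Define

$$\omega(t)=\sup_{\|x-x^*\|\le t}\|J(x)-J(x^*)\|,$$

so that $\omega(t)\to0$ as $t\to0$. Write $e=x-x^*$ and $e^{(k)}=x^{(k)}-x^*$.

**Lemma 3.1.** *Under Assumption 2.1 there is a constant $C$ such that, for $x$ near $x^*$ and every $g\in V$ satisfying (2.6),*

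$$\|b(x)-Ae\|\le C\omega(C\|e\|)\|e\|,\qquad\|B-A\|\le C\omega(C\|e\|). \tag{3.1}$$

*Proof.* By (2.3) and (2.6), $\|x-g\|\le4\|L_*^{-1}\|\|F(x)\|=O(\|e\|)$. All derivatives used below are therefore evaluated within a distance $C\|e\|$ of $x^*$. With $\bar\omega=\omega(C\|e\|)$,

$$F(x)=J(x^*)e+O(\bar\omega\|e\|),\qquad M_x(g)=F(x)-L_*(x-g)+O(\bar\omega\|e\|),$$

$$L(\bar x)^{-1}=L_*^{-1}+O(\bar\omega),\qquad J(\bar x)=J(x^*)+O(\bar\omega).$$

Substitute these into (2.7). The terms $x-g$ cancel, and (3.1) follows. $\square$

**Theorem 3.2.** *Let Assumption 2.1 hold, and let $\alpha,\eta_{\max}\in(0,1)$ and $\tau\in[0,1)$ be arbitrary. Put*

$$q=\big(1-\alpha(1-\alpha)\theta_{\min}(1-\eta_{\max})\big)^{1/2},$$

*and let $q<q'<1$. For $x^{(0)}$ sufficiently close to $x^*$, backtracking MSPIN is well defined and $\|Ae^{(k+1)}\|\le q'\|Ae^{(k)}\|$ for all $k$.*

*Proof.* Consider one iteration, and put $b=b(x)$, $s=Bd$, and $\eta=\eta_k$. From $\|b-s\|\le\eta\|b\|$ we obtain

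$$(1-\eta)\|b\|^2\le b^Ts\le(1+\eta)\|b\|^2,\qquad \|s\|^2\le2b^Ts-(1-\eta^2)\|b\|^2\le(1+\eta)b^Ts. \tag{3.2}$$

By Lemma 3.1, $\|b\|$ is comparable to $\|e\|$, the matrix $B$ is nonsingular, and $d=O(\|e\|)$. Applying the lemma at $x$ and at $x-\lambda d$ gives

$$b(x-\lambda d)=A(e-\lambda d)+o(\|b\|)=b-\lambda s+o(\|b\|) \tag{3.3}$$

as $x\to x^*$, uniformly in $\lambda\in[0,1]$ and in all permitted choices. Let $\Delta(\lambda)$ be the left side of (2.9) minus the right side. By (3.2) and (3.3),

$$\Delta(\lambda)\le-\lambda\Big(1-\alpha-\frac{\lambda(1+\eta)}2\Big)b^Ts+o(\|b\|^2). \tag{3.4}$$

Put $\bar\lambda=(1-\alpha)/2$. For $x$ near $x^*$, the right side is negative throughout $[\theta_{\min}\bar\lambda,\bar\lambda]$. Backtracking cannot skip this interval, so it ends with $\lambda\ge\theta_{\min}\bar\lambda$.

Now (2.9) and (3.2) give $\|b(x-\lambda d)\|\le q\|b\|$. By (3.1) and (3.3), $\|A(e-\lambda d)\|\le(q+o(1))\|Ae\|$. The result follows by induction in a sufficiently small ellipsoid $\|Ae\|\le\delta$. $\square$

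We turn to the anchored search. One factor $\lambda$ in (2.11) makes the sweep errors summable. The other makes them negligible for short steps.

**Lemma 3.3.** *The iterates of Algorithm 2.2 satisfy*

$$\|F(z^j)-M_a(w^j)\|\le\tau\|F(a)\|, \tag{3.5}$$

$$\|F(z^j)\|\le2\tau\|F(a)\|+\|M_a(w^j)-M_a(g)\|. \tag{3.6}$$

*Proof.* The difference in (3.5) is zero for $j=0$. By (2.12), $\beta\lambda_i^2\|r^i\|\le\|r^i\|-\|r^{i+1}\|$. Summing (2.11) over the accepted steps gives

$$\|F(z^j)-M_a(w^j)\|\le\frac{\tau\|F(a)\|}{\|r^0\|}\sum_{i<j}\big(\|r^i\|-\|r^{i+1}\|\big)\le\tau\|F(a)\|.$$

Combining this with (2.6) gives (3.6). $\square$

**Lemma 3.4.** *Under Assumption 2.2, Algorithm 2.2 returns after finitely many linear solves and sweeps.*

*Proof.* Steps 2 and 3 can always be carried out, by Theorem 2.4. If $r^j=0$, then (3.6) and $2\tau<\sigma$ show that the algorithm returns in step 1. We may therefore suppose that $r^j\neq0$.

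By (2.12), every $w^j$ lies in the closed ball with center $g$ and radius $\|r^0\|$. By (3.5), the values $F(z^j)$ lie in a fixed compact set. So do the points $z^j$, because $F^{-1}$ is continuous. Hence (2.10) gives $\|p^j\|\le C\|r^j\|\le C\|r^0\|$, with $C$ independent of $j$.

For a trial step put $y=M_a(w)-M_a(w^j)$. Uniform continuity of $J$ on compact sets and (2.11) yield

$$y=-\lambda J(z^j)p^j+\lambda\|r^j\|\,o(1)\qquad(\lambda\to0),$$

uniformly in $j$. We have $w=M_a^{-1}(M_a(w^j)+y)$, and the derivative of $M_a^{-1}$ is also uniformly continuous on compact sets. Consequently the remainder

$$E=w-w^j+\lambda M_a'(w^j)^{-1}J(z^j)p^j \tag{3.7}$$

satisfies $\|E\|=\lambda\|r^j\|\,o(1)$, again uniformly. By (2.10),

$$\|w-g\|\le\big(1-\lambda(1-\eta_{\max})\big)\|r^j\|+\|E\|.$$

Thus (2.12) holds whenever

$$\|E\|\le(1-\alpha)(1-\eta_{\max})\lambda\|r^j\|. \tag{3.8}$$

There is a $\bar\lambda\in(0,1]$, independent of $j$, such that (3.8) holds for all $\lambda\le\bar\lambda$. Each backtracking loop is therefore finite and ends with $\lambda_j\ge\theta_{\min}\bar\lambda$.

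If the search never returned, (2.12) would give $w^j\to g$. Then (3.6) would give $\limsup_j\|F(z^j)\|\le2\tau\|F(a)\|<\sigma\|F(a)\|$, so the test in step 1 would eventually be passed. This is a contradiction. $\square$

We can now prove the main result.

**Theorem 3.5.** *Let Assumption 2.2 hold, let $\alpha,\sigma,\eta_{\max}\in(0,1)$, and let $0\le\tau<\sigma/2$. For every $x^{(0)}\in\mathbb R^n$, anchored MSPIN is well defined, each iteration uses finitely many sweeps and linear solves, and*

$$\|F(x^{(k)})\|\le\sigma^k\|F(x^{(0)})\|,\qquad x^{(k)}\to x^*.$$

*Proof.* Since $M_x$ is onto and $L$ and $J$ are everywhere nonsingular, steps 1 and 2 of Algorithm 2.1 can be carried out. Step 3 terminates by Lemma 3.4. Both of its outcomes satisfy $\|F(x^{(k+1)})\|\le\sigma\|F(x^{(k)})\|$. Hence $F(x^{(k)})\to0$, and continuity of $F^{-1}$ gives $x^{(k)}\to x^*$. $\square$

No parameter in this theorem depends on $F$, and no Lipschitz or growth condition is imposed.

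## 4. Convergence rate

We consider the asymptotic rate first. The tolerance $\tau$ stays fixed throughout.

**Theorem 4.1.** *Let $x^{(k)}\to x^*$ be generated either by backtracking MSPIN with $\alpha<1/2$ under Assumption 2.1, or by anchored MSPIN under Assumption 2.2.*

(i) *If $\eta_k\to0$, then the full step $x-d$ is accepted for all large $k$, and the convergence is Q-superlinear.*

(ii) *If $\omega(t)=O(t^\gamma)$ and $\eta_k=O(\|b(x^{(k)})\|^\gamma)$ for some $\gamma\in(0,1]$, then the Q-order is at least $1+\gamma$.*

*Proof.* At $x=x^{(k)}$ write

$$A(e-d)=(Ae-b)+(b-Bd)+(B-A)d.$$

Lemma 3.1 and (2.8) give, for large $k$,

$$\|e-d\|\le C\big(\eta_k+\omega(C\|e\|)\big)\|e\|. \tag{4.1}$$

In both parts $\eta_k\to0$. For the backtracking rule, (3.2) and (3.4) give

$$\Delta(1)\le-\big(\tfrac12-\alpha+o(1)\big)\|b\|^2<0.$$

For the anchored rule, $\nu(x)$ is comparable to $\|x-x^*\|$ near the root, so (4.1) gives $\nu(x-d)/\nu(x)\to0$. In either case the full step is eventually accepted, and both rates follow from (4.1). $\square$

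The hypotheses of [16, Theorem 4.3] imply $\tau=0$, $\alpha<1/2$, and $\omega(t)=O(t)$, so that theorem is a special case. The number $1/2$ cannot be increased. For affine $F$ and exact solves, (2.9) is equivalent to $\lambda\le2(1-\alpha)$, so the convergence is only linear when $\alpha>1/2$.

We next bound the whole computation. Let $\mathcal H(K)$ be the class of $C^1$ maps $H=(\hat H_1,\dots,\hat H_N)$ on $\mathbb R^n$ such that, for all $x$, $y$, and $i$,

$$\|H'(x)\|,\ \|H'(x)^{-1}\|,\ \|(\partial_{u_i}\hat H_i(x))^{-1}\|\le K,\qquad\|H'(x)-H'(y)\|\le K\|x-y\|.$$

These maps and their field rescalings satisfy Assumption 2.2. An *outer linear solve* means one instance of (2.8) or (2.10).

**Theorem 4.2.** *Run anchored MSPIN with $\eta_k\le\min\{\eta_{\max},\|b(x^{(k)})\|\}$ in one of the following settings:*

(a) *$F\in\mathcal H(K)$, $0\le\tau<\sigma/2$, and $\nu=\|F\|$;*

(b) *$F=\Psi\circ H$ with $H\in\mathcal H(K)$ and $\Psi$ any field rescaling, $\tau=0$, and $\nu=\|\mathcal F\|$.*

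*Let $R=\|x^{(0)}-x^*\|$ and $0<\varepsilon\le1/4$. Then $x^{(k)}\to x^*$, and an iterate with $\|e^{(k)}\|\le\varepsilon$ is reached after at most*

$$C(1+R)+\log_2\log_2(1/\varepsilon)$$

*outer linear solves and $C(1+R)\log(2+R)+\log_2\log_2(1/\varepsilon)$ sweeps. The constant $C$ depends only on $K$, $N$, and the parameters of the algorithm. In particular, it is independent of $n$ and $\Psi$.*

*Proof.* In setting (b), every step and test can be expressed through $\mathcal F$, $\hat{\mathcal J}$, and $\mathcal F_a$. By Theorem 2.4(iii), a run for $F$ is also a run for $H$. We may thus assume $F\in\mathcal H(K)$ in both settings. Below, the positive constants $c$, $C$, $\Lambda$, and those in $O(\cdot)$ have the stated dependence, and all estimates hold globally.

Block forward substitution shows that $\|M_a'(w)\|$ and $\|M_a'(w)^{-1}\|$ are at most $C$. Also, $M_a'(w)$ is Lipschitz in $(a,w)$. Hence $F$, $F^{-1}$, $M_a$, $M_a^{-1}$, and their derivatives have Lipschitz constants at most $C$. Since $\mathcal F(x)=M_x^{-1}(F(x))-M_x^{-1}(0)$, both monitors satisfy

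$$c\|x-x^*\|\le\nu(x)\le C\|x-x^*\|. \tag{4.2}$$

Consider an iteration at $x$, and put $\rho=\nu(x)$. By (2.6), $\|M_x(x)-M_x(g)\|$ lies between $(1-\tau)\|F(x)\|$ and $(1+\tau)\|F(x)\|$. Therefore

$$c\rho\le\|x-g\|\le C\rho. \tag{4.3}$$

*The full step.* By (2.6)–(2.8) and (4.3), the vectors $\bar x-x$, $b$, and $d$ are $O(\rho)$. Taylor expansion of $M_x$ at $x$ gives

$$L(\bar x)b=L(\bar x)(x-g)+M_x(g)=F(x)+O(\rho^2).$$

Since $\eta_k\le\|b\|$, we also have $J(\bar x)d=L(\bar x)b+O(\rho^2)$. Thus $F(x-d)=F(x)-J(\bar x)d+O(\rho^2)=O(\rho^2)$, and

$$\nu(x-d)\le\Lambda\rho^2. \tag{4.4}$$

*The search.* By (4.3), $\|F(a)\|\le C\|r^0\|$, so the right side of (2.11) is at most $C\lambda^2\|r^j\|$. Furthermore, $\|p^j\|\le C\|r^j\|$, and the vector $y$ in the proof of Lemma 3.4 satisfies $\|y\|\le C\lambda\|r^j\|$. Taylor expansion of $F$ and $M_a^{-1}$ bounds (3.7) by

$$\|E\|\le C\lambda^2\big(\|r^j\|+\|r^j\|^2\big)\le C\lambda^2(1+\rho)\|r^j\|.$$

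By (3.8), $\lambda_j\ge c/(1+\rho)$. Each search iteration therefore uses at most $C\log(2+\rho)$ sweeps, including any sweep needed to evaluate $\nu$.

In both settings, (3.6) and (4.2) give $\nu(z^j)\le2\tau\rho+C\|r^j\|$. By (4.3), the search returns once $\|r^j\|\le c\|r^0\|$, if not earlier. By (2.12), this takes at most $C(1+\rho)$ search iterations.

*The total.* Let $\rho_k=\nu(x^{(k)})\le\sigma^k\rho_0$ and $\rho_*=\min\{\sigma,1/2\}/\Lambda$. The iterations with $\rho_k>\rho_*$ together use at most

$$\sum_{\rho_k>\rho_*}C(1+\rho_k)\le C(1+\rho_*^{-1})\frac{\rho_0}{1-\sigma}=O(R)$$

outer linear solves, and $O(R\log(2+R))$ sweeps.

Once $\rho_k\le\rho_*$, (4.4) shows that all further full steps are accepted and that $\Lambda\rho_{k+i}\le2^{-2^i}$. Each such iteration costs one outer linear solve and one sweep; in setting (b), the sweep that evaluates $\nu(x-d)$ is reused in the next iteration. By (4.2), at most $\log_2\log_2(1/\varepsilon)+C$ of these iterations are needed. $\square$

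## 5. A lower bound

We now show that the information used by the original outer iteration is insufficient for such results. Exponential lower bounds for general fixed point problems go back to [11], and hiding a random direction in high dimension is a standard device in oracle complexity; see [19]. Here the task is to realize a hard fixed point problem as the Gauss–Seidel map of a uniformly well-conditioned system.

Let $N=2$ and $x=(u,v)\in\mathbb R^m\times\mathbb R^m$, and write $\langle v\rangle=(1+\|v\|^2)^{1/2}$.

**Lemma 5.1.** *There are absolute constants $K_0,\mu>0$ with the following property. For $m\ge2$ and orthonormal $\zeta,\xi\in\mathbb R^m$, there is a $C^\infty$ map $H^\xi\in\mathcal H(K_0)$ with root $(\xi,\xi)$ for which*

$$\mathcal F(x)=\begin{bmatrix}u-v\\ \mu\langle v\rangle\zeta\end{bmatrix},\qquad\hat{\mathcal J}(x)=\begin{bmatrix}I&-I\\0&\mu I\end{bmatrix} \tag{5.1}$$

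*on the open set $\Omega_\xi=\{(u,v):\xi^Tv<\langle v\rangle/8\}$. Every point of $\Omega_\xi$ is at distance greater than $1/2$ from the root.*

*Proof.* The last assertion follows from $\|v-\xi\|^2=\langle v\rangle^2-2\xi^Tv>3/4$. The construction has three steps.

*Step 1: a path avoiding the origin.* For $t\in[0,1]$ let

$$P(t,u)=(1-t)(u-\xi)+t\langle u\rangle\zeta-4t(1-t)\langle u\rangle\xi.$$

Since $\|u-\xi\|\le\sqrt2\langle u\rangle$, we have $\|P\|\le3\langle u\rangle$ and $\|\partial_tP\|\le7\langle u\rangle$. We claim that

$$\|P(t,u)\|\ge\langle u\rangle/10\qquad\text{if }\xi^Tu\le\langle u\rangle/4. \tag{5.2}$$

For such $u$ we have $\|u-\xi\|\ge\langle u\rangle/\sqrt2$, and there are three cases.

- If $t\le1/8$, then $\|P\|/\langle u\rangle\ge7/(8\sqrt2)-\sqrt{17}/8>1/10$.
- If $1/8\le t\le7/8$, then $-\xi^TP/\langle u\rangle\ge(1-t)(4t-1/4)\ge7/32$.
- If $t\ge7/8$, then $\zeta^TP/\langle u\rangle\ge(7-\sqrt2)/8$.

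This proves (5.2).

*Step 2: a diffeomorphism following the path.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/8]$ and to $0$ on $[1/4,\infty)$. Put $\phi(y)=\chi(100\|y\|^2)$. Then $\phi(0)=1$, $\phi(y)=0$ for $\|y\|\ge1/20$, and $\|\nabla\phi\|\le10\|\chi'\|_\infty$. Fix an integer $\ell\ge140\|\chi'\|_\infty$, and define

$$P_l(u)=P\Big(\frac l\ell\,\chi\Big(\frac{\xi^Tu}{\langle u\rangle}\Big),u\Big),\qquad 0\le l\le\ell,$$

$$h_l(u,y)=y+\phi\Big(\frac{y-P_l(u)}{\langle u\rangle}\Big)\big(P_{l-1}(u)-P_l(u)\big),\qquad1\le l\le\ell.$$

Since $\|P_{l-1}-P_l\|\le7\langle u\rangle/\ell$, we have $\|\partial_yh_l-I\|\le1/2$. Thus $h_l(u,\cdot)$ is a diffeomorphism, and it maps $P_l(u)$ to $P_{l-1}(u)$.

This diffeomorphism fixes every $y$ with $\|y\|\le1/20$. Indeed, if $\xi^Tu\ge\langle u\rangle/4$, then $P_{l-1}(u)=P_l(u)$. Otherwise (5.2) gives $\|y-P_l(u)\|\ge\langle u\rangle/20$, so the factor $\phi$ vanishes.

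The first and second derivatives of $h_l$ in $(u,y)$ are bounded by absolute constants. To see this, introduce a scalar $u_0$, and replace $\langle u\rangle$ by $\varrho=(u_0^2+\|u\|^2)^{1/2}$ and $u-\xi$ by $u-u_0\xi$. Then $h_l-y$ becomes positively homogeneous of degree one in $(u_0,u,y)$. It is smooth for $\varrho>0$ and vanishes for $\|y\|\ge4\varrho$. It is built from inner products and fixed scalar functions, so at points with $\varrho=1$ and $\|y\|\le4$ the chain rule bounds its first two derivatives in operator norm independently of $m$, $\xi$, and $\zeta$. These derivatives are homogeneous of degrees $0$ and $-1$. The bounds therefore hold wherever $\varrho\ge1$, and in particular for $u_0=1$.

Let $h(u,\cdot)=h_1(u,\cdot)\circ\dots\circ h_\ell(u,\cdot)$. The first two derivatives of $h$ are bounded by an absolute constant $C_0$, and

$$\|(\partial_yh)^{-1}\|\le2^\ell,\qquad h(u,P_\ell(u))=u-\xi,\qquad h(u,y)=y\ \text{ for }\|y\|\le1/20. \tag{5.3}$$

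*Step 3: the system.* Put $\mu=2^{-\ell-1}/C_0$, and define $H^\xi=(\hat H_1,\hat H_2)$ by

$$\hat H_1(u,v)=h\big(u,(u-v)/\mu\big),\qquad\hat H_2(u,v)=u-\xi-\hat H_1(u,v).$$

This map is obtained by applying in turn

$$(u,v)\mapsto(u,(u-v)/\mu),\qquad(u,y)\mapsto(u,h(u,y)),\qquad(u,y)\mapsto(y,u-\xi-y).$$

For each of these maps, the first two derivatives and the inverse Jacobian are bounded by absolute constants. The diagonal blocks of the Jacobian of $H^\xi$ are $\partial_uh+\mu^{-1}\partial_yh$ and $\mu^{-1}\partial_yh$. Their smallest singular values are at least $2^{-\ell}/\mu-C_0=C_0$. Hence $H^\xi\in\mathcal H(K_0)$ for an absolute $K_0$.

By (5.3), $\hat H_1=0$ exactly when $u=v$, so the root is $(\xi,\xi)$. The exact sweep at $(u,v)$ gives $g_1=v$ and $g_2=v-\mu P_\ell(v)$. On $\Omega_\xi$ we have $P_\ell(v)=\langle v\rangle\zeta$, which proves the first formula in (5.1).

Finally, $\bar x=(v,v)$, and $\hat H_1$ agrees near this point with the linear map $(u,v)\mapsto(u-v)/\mu$. Therefore

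$$J(\bar x)=\frac1\mu\begin{bmatrix}I&-I\\(\mu-1)I&I\end{bmatrix}=L(\bar x)\begin{bmatrix}I&-I\\0&\mu I\end{bmatrix},$$

which proves the second formula. $\square$

**Theorem 5.2.** *Let $n=2m\ge4$, and let $\zeta$ be the last coordinate vector of $\mathbb R^m$.*

(i) *For $F=H^\xi$, any initial guess in the half-space $\xi^Tv<1/8$, and any real step lengths $\lambda^{(k)}$, the iterates*

$$x^{(k+1)}=x^{(k)}-\lambda^{(k)}\hat{\mathcal J}(x^{(k)})^{-1}\mathcal F(x^{(k)})$$

*remain at distance greater than $1/2$ from the root.*

(ii) *Consider any deterministic or randomized method whose only access to the problem consists of at most $Q$ evaluations of $(\mathcal F,\mathcal J,\hat{\mathcal J})$ at adaptively chosen points. There is an $F\in\mathcal H(K_0)$ with $\|x^*\|=\sqrt2$ for which its output lies within $1/2$ of $x^*$ with probability at most*

$$(Q+1)\exp\big(-(m-1)/128\big).$$

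*Proof.* (i) The half-space is contained in $\Omega_\xi$. There the second block of $\hat{\mathcal J}^{-1}\mathcal F$ is $\langle v\rangle\zeta$, which is orthogonal to $\xi$. Hence $\xi^Tv$ never changes.

(ii) Draw the first $m-1$ entries of $\xi$ independently and uniformly from $\{\pm(m-1)^{-1/2}\}$, and set the last entry to zero. Hoeffding's inequality [12] states that $\Pr(\sum_i s_ia_i\ge t)\le\exp(-t^2/(2\sum_ia_i^2))$ for independent uniform signs $s_i$ and $t>0$. Taking $t=\langle v\rangle/8$ shows that a fixed point $x$ lies outside $\Omega_\xi$ with probability at most $\exp(-(m-1)/128)$.

Fix the random choices of the method. Simulate it for at most $Q$ queries, answering each with (5.1) and the derivative of the first formula there. This produces at most $Q+1$ points, counting the output, and they do not depend on $\xi$. If they all lie in $\Omega_\xi$, the true run on $H^\xi$ coincides with the simulation and fails. A union bound gives the stated probability, averaged over $\xi$ and the random choices of the method. It therefore holds for at least one $\xi$. $\square$

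Part (ii) covers all line search, trust region, and extrapolation methods based on these data. On the same problems, Theorem 4.2 shows that anchored MSPIN, started at $0$, reaches error $1/2$ in a number of sweeps bounded independently of $m$. It lies outside the scope of part (ii) because its search evaluates $F$ and $J$ and solves subproblems with nonzero right-hand sides.

## 6. Conclusion

When the system and its subproblems are given by $C^1$ diffeomorphisms, freezing the anchor turns the MSPIN function into a diffeomorphism. A search based on this function extends the local theorem of Liu and Keyes to all initial guesses and to inexact subproblem solves, and it preserves the asymptotic rates. Adjusting the step lengths of the original iteration cannot achieve this.

Our operation counts treat a sweep and an outer linear solve as units. The work within them may depend on the dimension and the rescaling, and for a discretized differential equation the constant $K$ may depend on the mesh. We have not tested the method numerically.

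## Appendix A. An example

This example shows that damped Newton steps on $F$ cannot replace the anchored search in Theorem 4.2(b). Take $m=2$ in Lemma 5.1, and for $s\ge1$ let

$$F(x)=\sinh\big(sH^\xi(x)\big),\qquad x\in\mathbb R^4,$$

where $\sinh$ acts componentwise. This is a field rescaling of $H^\xi$, so (5.1) remains valid. The Newton direction for $F$ is

$$J(x)^{-1}F(x)=s^{-1}(H^\xi)'(x)^{-1}\tanh\big(sH^\xi(x)\big),$$

and its norm is at most $2K_0/s$.

Start at $x^{(0)}=0$ and use exact solves. Apply, in any order, MSPIN steps with arbitrary step lengths and Newton steps for $F$ with step lengths in $[0,1]$. As long as $\xi^Tv<1/8$, the error exceeds $1/2$, an MSPIN step leaves $\xi^Tv$ unchanged, and a Newton step changes it by at most $2K_0/s$. At least $s/(16K_0)$ Newton steps are therefore needed to reach error $1/2$.

In contrast, anchored MSPIN in the setting of Theorem 4.2(b) reaches error $\varepsilon$ within $C+\log_2\log_2(1/\varepsilon)$ sweeps and outer linear solves, with $C$ independent of $s$.
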